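# k-Median problems with center weights and minimum coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study metric $k$-median problems in which each candidate center has its own positive weight, which multiplies all distances to it, and each open center must serve at least $q$ clients. The bound $q$ is the same for all centers. Our main result is a deterministic polynomial-time constant-factor approximation for the sum of weighted distances when every client counts toward only one center. It violates neither $k$ nor $q$, and its factor does not depend on the weights. When coverage may overlap, we obtain the factor $9\cdot4^{1/p}$ for the $\ell_p$ objective, for every fixed integer $p\ge1$. For $q=0$ this gives constant factors for $k$-median and $k$-means with arbitrary center weights. The overlapping case extends to center costs if the budget may be exceeded by a factor $1+\varepsilon$.

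*Keywords:* Approximation algorithm; $k$-median problem; Center weights; Minimum coverage

## 1. Introduction

In the $k$-median problem we are given a set $S$ of suppliers, a set $D$ of clients, a metric $d$ on $S\cup D$ and a positive integer $k$. We open a set $U\subseteq S$ of at most $k$ centers so as to minimize the total distance from the clients to $U$. Constant factors were obtained in [4,11], and the factor $1+2/e+\varepsilon$ has recently been announced [19].

Lim, Rodrigues, Wang and Xu [17] studied the bottleneck form of this problem with two additional features. The first is *minimum coverage*: every open center must cover at least $q$ clients. The second is *center weights*: a supplier $r$ responds at speed $1/w(r)$, so serving a client $v$ takes time

$$w(v,r)=d(v,r)\,w(r).$$

They obtained constant factors for the largest response time. With center costs as well, their factors grow linearly in the ratio $\beta$ between the largest and smallest weights.

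Their stated purpose was to give every center a worthwhile workload. Their model guarantees this only in part, because one client may count toward the coverage of many centers. We ask whether every center can be given $q$ clients of its own while the total response time is minimized. This is the *$q$-exclusive $k$-median problem*:

$$\min\Big\{\sum_{v\in D}w(v,\sigma(v))\ :\ U\subseteq S,\ |U|\le k,\ \sigma:D\to U,\ |\sigma^{-1}(r)|\ge q\text{ for all }r\in U\Big\}.$$

We also study the *$q$-coverage $k$-median problem*, in which coverage may overlap. Let $w_i(D,r)$ be the $i$th smallest weighted distance from a client to $r$. The $\ell_p$ objective is

$$\min_{U\subseteq S,\ 1\le |U|\le k}\Big(\sum_{v\in D}\min_{r\in U}w(v,r)^p+\sum_{r\in U}\sum_{i=1}^{q}w_i(D,r)^p\Big)^{1/p}.$$

As $p\to\infty$ this becomes the weighted $q$-coverage $k$-supplier problem of [17]. In the generalization with costs, $|U|\le k$ is replaced by $\sum_{r\in U}c(r)\le k$.

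Without weights, lower bounds have been studied at length. Karger and Minkoff [13] and Guha, Meyerson and Munagala [7] gave facility location algorithms that satisfy them approximately. Svitkina [22] gave the first constant factor without violation. It was improved by Ahmadian and Swamy [1] and extended to non-uniform bounds by Li [16]. Constant factors with at most $k$ centers appear in [8], and overlapping coverage is treated in [2].

Ignoring the weights and running these algorithms gives a factor $O(\beta)$. We know of no earlier constant factor for arbitrary center weights, even for $k$-median with $q=0$. Two nearby models are different from ours. In [9], a center lowers its distances by an additive radius. In [3], a prescribed supply of speeds must be placed, and no constant factor is possible unless $\mathcal P=\mathcal{NP}$.

Weights cause two difficulties. First, the clients of a closed center cannot be sent to a nearby center that is much slower. Second, the methods of [1,22] find centers that nearly meet the lower bound and then choose a subset of them. With weights, a group of clients may have to switch to a new, faster center. It can then give clients to its slow neighbors and fetch replacements from far away, and such relays can be nested through all the speeds.

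Throughout, $OPT$ is the optimal value, all data are rational, and $q\le|D|$. A supplier is *faster* than another if its weight is smaller. For $Q\subseteq D$ we write $w(Q,r)=\sum_{v\in Q}w(v,r)$. Constants hidden by $O(\cdot)$ are absolute.

Section 2 summarizes the results and methods. Section 3 treats overlapping coverage, Section 4 treats exclusive coverage, and Section 5 concludes.

## 2. Main results

Table 1 lists our factors. All algorithms are deterministic and run in polynomial time for fixed $p$ and $\varepsilon$. The main result is the last row. Its constant is large, and we have not tried to optimize it.

**Table 1.** Approximation factors for arbitrary positive center weights

| Problem | Objective | Factor | Violation | Theorem |
|---|---|---|---|---|
| No minimum coverage | $\ell_p$ | $9\cdot3^{1/p}$ | none | 2 |
| $q$-Coverage | $\ell_p$ | $9\cdot4^{1/p}$ | none | 2 |
| $q$-Coverage with costs | $\ell_p$ | $9\cdot6^{1/p}$ | budget times $1+\varepsilon$ | 3 |
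| $q$-Exclusive | sum | $O(1)$ | none | 5 |

Section 3 uses the Lagrangian framework of Jain and Vazirani [11]. We observe that weighted distances give a covering matrix that is totally balanced up to a stretch of 3. This lets us adapt Kolen's primal–dual algorithm for such matrices [10,14], with pruning as in [5]. Merging two Lagrangian solutions along a forest is due to Mestre [18] in the exactly balanced case. Our merging step works for any two solutions and opens no extra center.

Section 4 shows that the choice of faster centers reduces to a facility location problem with one *independent* matching problem for each speed. Its facilities have nested ranges of service, as in priority facility location (see [20]). Each layer also has free supplies of unit capacity, as in [1]. We solve this problem by local search, using a move that closes facilities at many distance scales at once. We then combine the separate matchings into one assignment.

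## 3. q-Coverage k-median problems

Fix an integer $p\ge1$. Give each supplier the *charge* $g(r)=\sum_{i=1}^q w_i(D,r)^p$.

For a client $v$, let $0=t_0<t_1<\dots<t_m$ be the distinct numbers among $0$ and the values $w(v,r)$, $r\in S$. For each $i<m$, create a *request* $j=(v,t_i)$ with penalty $\pi_j=t_{i+1}^p-t_i^p$. Also create the request $(v,t_m)$ with a penalty larger than $6\,OPT^p$; any feasible solution gives such a bound.

A supplier $r$ *$\alpha$-covers* $(v,t)$ if $w(v,r)\le\alpha t$. Let $\mathrm{val}_\alpha(U)$ be $g(U)$ plus the penalties of the requests that no member of $U$ $\alpha$-covers. The penalties telescope. Hence the objective value $\mathrm{obj}(U)$ of a nonempty set satisfies

$$\mathrm{val}_1(U)=\mathrm{obj}(U)^p\le 9^p\,\mathrm{val}_9(U).\tag{1}$$

The metric enters this section only through the next lemma.

**Lemma 1.** *Let $w(r)\le w(r')$ and $t'\le t$. If $r$ and $r'$ both $\alpha$-cover $(v',t')$, and $r'$ $\alpha$-covers $(v,t)$, then $r$ $3\alpha$-covers $(v,t)$.*

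**Proof.** We have $w(v,r)\le w(r)\big(d(v,r')+d(r',v')+d(v',r)\big)\le\alpha t+2\alpha t'$. □

We treat cardinality and costs together. Assume that the costs are integers between $0$ and $M$, where $M\ge1$, and that the budget $k$ is a non-negative integer. Scale the penalties and charges to integers. Let $P$ be the minimum of $\mathrm{val}_1(U)$ subject to $c(U)\le k$, and let $g_{\max}$ be the largest charge.

### 3.1. Pricing the budget

**Algorithm 1** Covering with a multiplier $\lambda\ge0$

1. Give each supplier $r$ the slack $g(r)+\lambda c(r)$.
2. Process the requests $j=(v,t)$ by non-decreasing $t$. Let $y_j$ be the minimum of $\pi_j$ and the slacks of the suppliers that 1-cover $j$. Subtract $y_j$ from these slacks.
3. Scan the suppliers of slack zero from fastest to slowest. Select one unless it and an already selected supplier both 1-cover a request with $y_j>0$.
4. Return the selected set $U_\lambda$.

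**Lemma 2.** $\mathrm{val}_3(U_\lambda)+\lambda c(U_\lambda)\le \mathrm{val}_1(U)+\lambda c(U)$ *for every $U\subseteq S$.*

**Proof.** Slacks stay non-negative and $y_j\le\pi_j$, so the right side is at least $\sum_jy_j$.

Suppose that $y_j<\pi_j$. Then some $r'$ that 1-covers $j$ has slack zero just after $j$ is processed. Every request with positive $y$-value that $r'$ 1-covers was therefore processed no later than $j$. Either $r'$ is selected, or it shares such a request with a selected supplier that is at least as fast. By Lemma 1, $j$ is 3-covered in both cases.

Thus every request that is not 3-covered has $y_j=\pi_j$. Each selected $r$ has $g(r)+\lambda c(r)$ equal to the sum of $y_j$ over the requests it 1-covers. No positive $y_j$ is counted twice, so the left side is at most $\sum_jy_j$. □

If the output for $\lambda=0$ meets the budget, it has $\mathrm{val}_3\le P$ and we are done. If $\lambda$ exceeds the sum of all penalties, Lemma 2 with $U=\emptyset$ gives $c(U_\lambda)=0$. Bisection therefore finds $\lambda_1>\lambda_2$ with $(\lambda_1-\lambda_2)k<1/5$ whose outputs $U_1,U_2$ satisfy $c(U_1)\le k<c(U_2)$. Put

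$$e=c(U_2)-k,\qquad G=c(U_2)-c(U_1),\qquad a=e/G,\qquad P_i=\mathrm{val}_3(U_i).$$

Since $a(k-c(U_1))=(1-a)e$, Lemma 2 gives

$$aP_1+(1-a)P_2\le P+(\lambda_1-\lambda_2)\,a\,(k-c(U_1))<P+1/5.\tag{2}$$

### 3.2. Combining two solutions

Take the disjoint union of $U_1$ and $U_2$ as a set of nodes. Order the nodes by speed, breaking ties in a fixed way. Each request that is 3-covered by both sets chooses one covering node from each.

For a node $x$, consider the requests whose slower chosen node is $x$. If there are any, take one with the smallest $t$, and make its faster chosen node the parent of $x$. This defines a forest in which every edge joins $U_1$ to $U_2$.

**Lemma 3.** *Every vertex cover of the forest 9-covers all requests that are 3-covered by both $U_1$ and $U_2$.*

**Proof.** Let $x$ be the slower node chosen by such a request. The cover contains $x$ or its parent. The parent 9-covers the request by Lemma 1 with $\alpha=3$. □

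The *surplus* of a node set $Z$ is $c(Z\cap U_2)-c(Z\cap U_1)$. We call $Z$ a *switch* if two conditions hold:

- All neighbors of $Z\cap U_2$ lie in $Z$, except possibly one node of $U_1$, called the *anchor*.
- The surplus of $Z$ is at least $e$ plus the cost of the anchor, if there is one.

To apply a switch, take $U_2\setminus Z$, $Z\cap U_1$ and the anchor. The result is a vertex cover of cost at most $k$.

**Lemma 4.** *In polynomial time we can find more than $(G-e)/(2(e+M-1))$ pairwise disjoint switches.*

**Proof.** We delete nodes in rounds, keeping the invariant that every remaining node of $U_2$ still has all its neighbors. In each round, attach the current roots to a dummy root.

Let the *need* of a node $x$ be $e+c(x)$ if $x\in U_1$, and $e$ otherwise. Call $x$ *rich* if the positive surpluses of the subtrees at its children add up to at least its need. The dummy root is rich whenever the remaining forest has surplus at least $e$.

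Choose a deepest rich node $x$. Its children are not rich. So the subtree at a child has surplus at most $e-1$ if the child is in $U_1$, and at most $e-1+M$ if it is in $U_2$. Collect child subtrees of positive surplus until the need of $x$ is first met. By the invariant, their union $Z$ is a switch, with anchor $x$ if $x\in U_1$.

Delete $Z$, and delete $x$ as well if $x\in U_2$. Among the remaining nodes, only those of $U_1$ lose neighbors, so the invariant is preserved. The surplus of the forest falls by at most $2(e+M-1)$ if $x\in U_1$, and by at most $2(e-1)+M$ otherwise. It starts at $G$, and we continue until it is below $e$. □

**Theorem 1.** *In polynomial time we can find $U$ with $c(U)\le k+M-1$ and $\mathrm{val}_9(U)\le5P+g_{\max}$. If $M=1$, the bound improves to $3P+g_{\max}$.*

**Proof.** If $e<M$, return the better of $U_1$ and $U_2$. Its value is at most $P$, by (2) and integrality.

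Otherwise Lemma 4 gives more than $(1-a)/(\gamma a)$ switches, where $\gamma=2$ if $M=1$ and $\gamma=4$ in general. Give each node of $U_1$ a mass equal to its charge. For each request that is 3-covered by $U_2$ but not by $U_1$, add its penalty to the mass of one covering node of $U_2$. The total mass is at most $P_1$. Hence the lightest switch has a mass $m$ with $(1-a)m\le\gamma aP_1$.

By Lemma 3, applying this switch gives a set with $\mathrm{val}_9\le P_2+m+g_{\max}$. The better of this set and $U_1$ has value at most

$$aP_1+(1-a)(P_2+m+g_{\max})\le(1+\gamma)\big(aP_1+(1-a)P_2\big)+g_{\max}.$$

By (2) and integrality, its value is at most $(1+\gamma)P+g_{\max}$. □

### 3.3. Any q with weights

**Theorem 2.** *For every fixed integer $p\ge1$, the weighted $q$-coverage $k$-median problem with the $\ell_p$ objective has a $9\cdot4^{1/p}$-approximation algorithm. For $q=0$ the factor is $9\cdot3^{1/p}$.*

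**Proof.** Try each candidate for the largest charge in an optimal solution, and delete the suppliers of larger charge. For the correct candidate, $g_{\max}\le P$. Theorem 1 with unit costs gives at most $k$ centers with $\mathrm{val}_9\le4P$, or $3P$ if $q=0$. The large penalties force this set to be nonempty, so (1) applies. Return the best nonempty set found. □

### 3.4. Any q with weights and costs

**Theorem 3.** *Fix an integer $p\ge1$ and $\varepsilon>0$. For a feasible instance with center costs and budget $k$, we can find in polynomial time centers of cost at most $(1+\varepsilon)k$ and objective value at most $9\cdot6^{1/p}\,OPT$.*

**Proof.** Scale the costs and budget to integers. Guess the largest charge as before. Also guess the optimal centers of cost above $\varepsilon k$, of which there are at most $1/\varepsilon$. Subtract their costs from the budget and then set those costs to zero. Delete all other suppliers of cost above $\varepsilon k$. Theorem 1 gives $\mathrm{val}_9\le6P$ and exceeds the budget by at most $\varepsilon k$. Now apply (1). □

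## 4. q-Exclusive k-median problem

We may assume that $q\ge1$. We may also assume that $|D|\ge2q$, since otherwise only one center can open and we try them all.

Scaling and rounding the weights loses a factor of at most 3. We therefore assume that $w(r)=3^{-u(r)}$, where the *level* $u(r)$ lies in $\{1,\dots,L\}$. The number $L$ is polynomial in the input length.

A supplier may temporarily be opened as several centers. Uniting these copies at the end preserves cost and feasibility.

### 4.1. Merging centers

Define $\delta(r,r')=\min\{w(r),w(r')\}\,d(r,r')$. For every client $v$,

$$\delta(r,r')\le w(v,r)+w(v,r').\tag{3}$$

Moving a client from $r$ to a center $r'$ that is at least as fast raises its cost by at most $\delta(r,r')$.

**Lemma 5.** *Let a center $h$ have at least $n$ clients, and let each center in a set $A$ have fewer than $n$. We can redistribute their clients so that each center of $A\cup\{h\}$ is closed or has at least $n$ clients. The cost rises by at most $4n\sum_{r\in A}\delta(r,h)$.*

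**Proof.** If $r\in A$ is no faster than $h$, move its clients to $h$, at extra cost at most $n\delta(r,h)$.

Divide the other centers of $A$ into groups with at least $n$ and fewer than $2n$ clients, and possibly one last group with fewer than $n$. Move the clients of each group to its fastest member $f$. A client coming from $r$ pays at most $\delta(r,h)+\delta(f,h)$ extra.

For the last group, also move $n$ clients from $h$ to $f$ if $h$ has at least $2n$. Otherwise move all clients of $h$ to $f$. This adds at most $2n\delta(f,h)$. In total, each $r\in A$ is charged at most $4n\delta(r,h)$. □

**Lemma 6.** *Given an assignment, a subset $U'$ of its centers and $n\le|D|$, we can reassign clients so that each center of $U'$ is closed or has at least $n$ clients. No new center is opened, though centers outside $U'$ may lose clients. The cost rises by at most $8n\sum_{r\in U'}w_n(D,r)$.*

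**Proof.** Let $N_r$ consist of the $n$ clients nearest to $r$. Scan $U'$ by non-decreasing $w_n(D,r)$, and select $r$ if $N_r$ is disjoint from the sets of the centers already selected. Assign $N_h$ to each selected $h$, at extra cost at most $n\,w_n(D,h)$.

If an unselected $r\in U'$ now has fewer than $n$ clients, attach it to an earlier selected $h$ with $N_h\cap N_r\ne\emptyset$. By (3), $\delta(r,h)\le2w_n(D,r)$. Apply Lemma 5 at each $h$. □

Put $b=\lceil3q/4\rceil$. An optimal exclusive solution has $q$-coverage value at most $2\,OPT$ for $p=1$. Theorem 2 therefore gives at most $k$ centers whose service cost and charges total $O(OPT)$. Moreover,

$$w_b(D,r)\le \frac{g(r)}{q-b+1}\le\frac{4g(r)}q.$$

Lemma 6 with $n=b$ now partitions $D$ into at most $k$ *clusters* $C$, with centers $r_C$, such that

$$|C|\ge b,\qquad X:=\sum_CX_C=O(OPT),\qquad\text{where }X_C=w(C,r_C).$$

These clusters stay fixed from now on.

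A *draft* gives each cluster $C$ a supplier $f_C$ and a set $Q_C\subseteq D$, and declares the cluster *hard* or *soft*:

- The sets $Q_C$ of hard clusters have size $q$ and are pairwise disjoint.
- The set $Q_C$ of a soft cluster has size $2b$ and may meet any other set.

The cost of the draft is $\sum_C\big(w(C,f_C)+w(Q_C,f_C)\big)$.

**Lemma 7.** *A draft of cost $Y$ can be turned into a feasible solution of cost $O(Y)$ in polynomial time.*

**Proof.** Assign each cluster $C$ to its own copy of $f_C$. Put $n=\lceil5q/4\rceil\le2b$. For a soft cluster,

$$w_n(D,f_C)\le \frac{w(Q_C,f_C)}{2b-n+1}\le\frac{4w(Q_C,f_C)}q.$$

Apply Lemma 6 to the soft centers. The resulting assignment has cost $Y'=O(Y)$, and every surviving soft center has at least $n$ clients.

Next move $Q_C$ to $f_C$ for every hard cluster, at extra cost at most $Y$. Every hard center now has at least $q$ clients.

A surviving soft center $r$ with fewer than $q$ clients has just lost more than $q/4$ of them. Choose a lost client $v$ minimizing $w(v,r)+w(v,h)$, where $h$ is its new center, and attach $r$ to $h$. Different centers lost disjoint sets of clients, so (3) gives $\sum_r q\,\delta(r,h)\le4(Y'+Y)$. Apply Lemma 5 with threshold $q$ at each hard center. At most $k$ centers remain. □

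Let $\mu(C)$ be the minimum of $w(C,f)+w(Q,f)$ over all $f\in S$ and all $Q\subseteq D$ of size $2b$. This is the cost of making $C$ soft. If $|C|\ge2b$, then $\mu(C)\le2X_C$, and we always make $C$ soft.

Call the other clusters *small*. For a small cluster, let $\rho_C$ be the mean distance from its clients to $r_C$. Then $|C|<2q$ and

$$q\,w(r_C)\rho_C\le\tfrac43X_C.\tag{4}$$

For distinct small clusters $C,C'$ and any supplier $f$, choosing $Q\subseteq C\cup C'$ gives

$$\mu(C)\le2w(C,f)+w(C',f)\le4q\,w(f)\big(\rho_C+\rho_{C'}+d(r_C,f)+d(r_{C'},f)\big).\tag{5}$$

### 4.2. A layered location problem

For each small cluster $C$, extend the metric by a point $z_C$, joined to $r_C$ by an edge of length $3\rho_C$. The following *options* are located at $z_C$. An option $o$ has a price and a *top* $t(o)$, and it *serves* the layers $1,\dots,t(o)$.

- The *soft option* has price $\mu(C)$ and top $L$.
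- For each supplier $f$ faster than $r_C$, the *upgrade to $f$* has price $q\,w(f)\,d(r_C,f)$ and top $u(f)-1$.

Each small cluster $C$ owns $q$ *units*. They are located at $r_C$ and are present in every layer $u$ with $u(r_C)\le u\le L$.

Given a set $F$ of options, an *assignment for layer $u$* sends each present unit either to a client or to an option of $F$ that serves $u$. Within a layer, a client receives at most one unit, while an option may receive any number. Different layers do not compete for clients.

Let $T_u(F)$ be the least total distance of such an assignment, or $\infty$ if none exists. The *layered problem* is to minimize

$$R(F)=\mathrm{price}(F)+T(F),\qquad\text{where } T(F)=\sum_{u=1}^L3^{-u}\,T_u(F).$$

**Lemma 8.** $\min_FR(F)=O(X+OPT)$.

**Proof.** Let $\sigma^*$ be an optimal assignment. For each small $C$, let $\tau_C$ be the minimum of $w(v,r_C)+w(v,\sigma^*(v))$ over $v\in C$. Let $f_C^*$ be the optimal center of a minimizing client. Then

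$$\delta(r_C,f^*_C)\le\tau_C,\qquad\sum_Cq\tau_C\le\tfrac43(X+OPT).$$

Suppose first that several small clusters have the same center $f^*$. Arrange them in a cycle. For $C$ and its successor $C'$, let $f$ be the fastest of $r_C$, $r_{C'}$ and $f^*$. Then

$$w(f)\big(d(r_C,f)+d(r_{C'},f)\big)\le\tau_C+\tau_{C'}.$$

By (4) and (5), $\mu(C)=O(X_C+X_{C'}+q\tau_C+q\tau_{C'})$. Buy the soft option of $C$, and send its units to $z_C$ in every layer where they are present.

Suppose instead that $C$ is the only small cluster with center $f^*$. If $f^*$ is faster than $r_C$, buy the upgrade to $f^*$, of price at most $q\tau_C$, and send the units of $C$ to it in the layers it serves. In each layer $u\ge u_0:=\max\{u(r_C),u(f^*)\}$, send the units to $q$ clients of $f^*$. No other cluster uses these clients. The weighted cost in layer $u$ is at most

$$3^{u_0-u}\Big(w\big((\sigma^*)^{-1}(f^*),f^*\big)+q\tau_C\Big),$$

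and these terms form a geometric series.

In both cases, the units sent to $z_C$ cost at most $\sum_{u\ge u(r_C)}3^{-u}\cdot3q\rho_C\le6X_C$. Summing over the clusters proves the lemma. □

### 4.3. Solving the layered problem

Fix $F$ and an optimal assignment $m_u$ for each layer. A client is *spare* in layer $u$ if $m_u$ does not use it.

A *dispersal* of $s\in F$ gives a new target to every unit assigned to $s$, in every layer. In layer $u$, a target is either a spare client, used at most once, or an option other than $s$ that serves $u$. That option may belong to $F$ or be newly bought. Newly bought options are treated as fresh copies.

The cost of a dispersal is the price of its new options, plus $3^{-u}d(s,\text{target})$ for each unit moved in layer $u$. By the triangle inequality, dropping $s$ and dispersing it lowers $R$ by at least $\mathrm{price}(s)$ minus this cost. In a dispersal *with hub $o$*, the option $o$ is available without paying its price, but all other targets must lie within distance $d(s,o)/3$ of $s$.

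A cheapest dispersal of either kind can be found in polynomial time. Once the available options are fixed, each layer needs only the nearest one that serves it. Under a fixed tie-breaking rule, each option is then nearest on an interval of layers. Given the option for a layer, or the choice of none, the best spare clients are found by sorting. What remains is a shortest-path problem on pairs (layer, option or none), in which a price is paid at the start of each interval.

The $i$th *ring* around $o$ consists of the points at distance in $[2^i,2^{i+1})$ from $o$, for $i\in\mathbb Z$. The points at distance zero form one more ring, which we count as even.

**Algorithm 2** Layered location

1. Let $F$ consist of all $N$ options.
2. Consider the following moves.
   - (a) Buy one option.
   - (b) Drop one $s\in F$, using a cheapest dispersal.
   - (c) Buy an option $o$ and choose a parity. In each ring of that parity around $o$, drop at most one $s\in F$, using a cheapest dispersal with hub $o$.
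3. While some move gains more than $\eta=R(F)/(20N)$, make it, discard duplicate copies and recompute the assignments.
4. Return $F$.

The gain of (a) is the exact decrease in $R$. The gain of (b) or (c) is the total price dropped, minus the dispersal costs and the price of the hub, if there is one.

The dispersals in (c) do not interfere with each other. Indeed, if $s'$ lies in a farther ring than $s$, then $d(s',o)>2d(s,o)$. The balls of radius $d(s,o)/3$ around $s$ and $d(s',o)/3$ around $s'$ are therefore disjoint. So no spare client is used twice and no target is dropped. It follows that the best move of type (c) can be found ring by ring.

**Theorem 4.** *Algorithm 2 runs in polynomial time and gives an approximation factor of 26 for the layered problem.*

**Proof.** The initial cost is finite, and each move multiplies it by at most $1-1/(20N)$. The data are rational, so the number of moves is polynomial.

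Let $F$ be the output, and let $F^*$ be optimal, with assignments $m_u^*$. As in [1,15], superimpose $m_u$ and $m^*_u$, making a separate node for each use of an option. Every component is an alternating cycle or path. Each path has an edge of $m_u$ at one end and an edge of $m_u^*$ at the other. The latter ends at a spare client or at an option of $F^*$.

Switching a component that contains no option of $F^*$ cannot help, because $m_u$ is optimal. The paths ending at $o\in F^*$ can all be switched once $o$ is bought. Summing the gains of move (a) over $F^*$ gives

$$T(F)\le R(F^*)+N\eta.\tag{6}$$

To bound $\mathrm{price}(F)$, we define two maps, wherever the required options exist:

- For $s\in F$, let $\mathrm{hub}(s)$ be a nearest option of $F^*$ with top at least $t(s)$.
- For $o\in F^*$, let $\mathrm{near}(o)$ be a nearest option of $F$ with top greater than $t(o)$.

Consider a unit assigned to $s$, and let $z$ be the other end of its path. The path has length at least $d(s,z)$. Choose a target for the unit as follows.

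1. If $z$ is a spare client, use $z$.
2. If $z\in F^*$ and $t(z)<t(s)$, then $\mathrm{near}(z)$ exists. If it equals $s$, buy and use $z$. Otherwise use $\mathrm{near}(z)$, which is within $2d(s,z)$ of $s$.
3. If $z\in F^*$ and $t(z)\ge t(s)$, use $\mathrm{hub}(s)$, which is within $d(s,z)$ of $s$.

Each option of $F^*$ is bought under rule 2 by at most one $s$.

For each $o\in F^*$ and each ring around it, consider the options $s\in F$ in that ring with $\mathrm{hub}(s)=o$. Call one with the largest top the *leader*. Every other such $s$ is within $3d(s,o)$ of the leader. It can use the leader in place of $o$, which gives a move of type (b). An option without a hub also gives a move of type (b), since rule 3 never applies to it.

For a leader $s$ with hub $o$, replace every target farther than $d(s,o)/3$ by $o$. This at most triples the distance. The leaders with hub $o$ are then dropped by two moves of type (c), one for each parity.

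We have listed at most $3N$ moves. Together they drop each option of $F$ once and buy each option of $F^*$ at most three times. Each moved unit travels at most six times the length of its path, and the paths are edge-disjoint. Hence

$$\mathrm{price}(F)\le3\,\mathrm{price}(F^*)+6\big(T(F)+T(F^*)\big)+3N\eta.$$

With (6), this gives $R(F)\le13R(F^*)+10N\eta=13R(F^*)+R(F)/2$. □

### 4.4. From options to a draft

The layered problem relaxes the original one in two ways. A client can be used in many layers, and an option can absorb any number of units. We remove the first relaxation by shortcutting alternating paths, as in online matching [12]. We remove the second by making more clusters soft, choosing them by a block rounding in the style of [21].

**Lemma 9.** *Given $F$ with $R(F)<\infty$, we can construct a draft of cost $O(X+R(F))$ in polynomial time.*

**Proof.** Make a small cluster soft if its soft option is in $F$, and call the other small clusters *active*. For an active $C$, let $f_C$ be the fastest among $r_C$ and the suppliers of its upgrades in $F$. Put $a_C=q\,w(f_C)\,d(r_C,f_C)$, so that $\sum_C a_C\le R(F)$.

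For a unit $x$ of an active cluster $C$, write $r(x)=r_C$ and $w(x)=w(f_C)$, and call $u(f_C)$ its *stage*. The unit is present in every layer from its stage onward. The options of $C$ in $F$ serve only layers below this stage.

*Step 1: combining the layers.* We process the stages $u=1,\dots,L$ in order. Each processed unit will either *hold* a client or *wait* at a cluster. No client is held twice.

Start a path at each unit $x$ of stage $u$, and follow the optimal assignment $m_u$. If this leads to a client held by a unit of an earlier stage, go to that unit and follow $m_u$ again. Every client and every unit has at most one predecessor, and $x$ has none. The paths are therefore finite and edge-disjoint. They end at distinct unheld clients or at options. Let $\ell(x)$ be the distance from $r(x)$ to the end of its path.

First let each unit whose path ends at a client hold that client. Then process, one at a time, the units whose paths end at options. For a small cluster $C$, let $B_C$ consist of its clients within distance $3\rho_C$ of $r_C$. By Markov's inequality,

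$$q/2\le\tfrac23|C|\le|B_C|<2q.$$

A unit whose path ends at $z_C$ takes an unheld client of $B_C$ if there is one. Otherwise it waits at $C$.

Whenever $x$ holds $v$, we have $d(r(x),v)\le\ell(x)$. If $\ell_u$ is the sum of $\ell(x)$ over the units of stage $u$, the triangle inequality gives

$$\ell_u\le T_u(F)+\sum_{u'<u}\ell_{u'}.$$

Put $H=\sum_xw(x)\ell(x)=\sum_u3^{-u}\ell_u$. Then $H\le T(F)+H/2$, so $H\le2R(F)$.

*Step 2: choosing donors.* Each cluster $C$ at which some unit waits has a *queue*. It lists the holders of $B_C$ and the units waiting at $C$, in processing order. The queues have the following properties:

- All holders precede all waiting units, and $w(\cdot)$ is non-increasing along the queue.
- Each unit lies in at most one queue.
- No unit of $C$ lies in the queue of $C$. If $C$ is active, this is because all waiting at $C$ begins before the stage of its units.

A unit $x$ waiting at $C$ has $\ell(x)=d(r(x),r_C)+3\rho_C$. Every $y$ in the same queue has $d(r(y),r_C)\le\ell(y)+3\rho_C$. Thus

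$$d(r(x),r(y))\le\ell(x)+\ell(y).\tag{7}$$

Split every unit into two *halves*, which inherit its data. Cut each queue into consecutive blocks of $q$ halves, of which the last may be incomplete. Since $2|B_C|\ge q$, the first block contains no waiting half.

We choose one half $y_K$ from each complete block $K$ so that each cluster owns at most two chosen halves and

$$\sum_Kq\,w(y_K)\ell(y_K)\le2H.\tag{8}$$

Choosing every half of each complete block to the extent $1/q$ meets these conditions fractionally, because a cluster owns $2q$ halves. Integrality of minimum-cost bipartite matching gives an integral choice.

Call the owners of the chosen halves *donors*. We make the donors soft and all other active clusters hard.

*Step 3: supplying the hard clusters.* For each complete block $K$, reserve $q$ halves of the owner of $y_K$. The reserved sets can be taken to be disjoint. Map the waiting halves of the next block in the queue injectively into the set reserved for $K$. This defines an injection $\varphi$ from all waiting halves to halves of donors.

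Start at a half $x$ of a hard cluster, and apply $\varphi$ until a half that holds a client $v$ is reached. Since $\varphi$ is injective and $x$ is not in its image, these chains are finite and pairwise disjoint. The weight $w(\cdot)$ does not decrease along a chain.

By (7), $w(x)\,d(r(x),v)$ is at most the sum of two kinds of terms:

- $w(y)\ell(y)$ for each half $y$ on the chain;
- $w(y_K)\ell(y_K)$ for each step into the set reserved for a block $K$.

Over all chains, the first kind totals at most $2H$. By (8), so does the second.

Give one half of the client $v$ to the owner of $x$. Each client ends at most two chains, and each hard cluster starts $2q$ chains. We obtain a fractional assignment of $q$ clients to each hard cluster, in which no client is used more than once. By integrality there are pairwise disjoint sets $Q_C$ of size $q$ with

$$\sum_{C\text{ hard}}w(f_C)\sum_{v\in Q_C}d(v,r_C)\le2H.$$

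Measuring the distances to $f_C$ instead of $r_C$ adds at most $a_C$ for each cluster. Also, $w(C,f_C)\le X_C+2a_C$. The hard clusters therefore cost $O(X+R(F))$.

*Step 4: paying for the donors.* Let a donor $A$ own a chosen half $y=y_K$ in the queue of $C$. Then $A\ne C$. Let $f$ be the faster of $f_A$ and $r_C$. By (4) and (5),

$$\mu(A)=O\Big(X_A+a_A+q\,w(f)\big(\rho_C+d(r_A,r_C)\big)\Big).$$

If $y$ is waiting, the last term is at most $q\,w(y)\ell(y)$. If $y$ is a holder, it is at most

$$q\,w(y)\ell(y)+4q\,w(r_C)\rho_C=q\,w(y)\ell(y)+O(X_C).$$

The holders occupy at most four blocks of the queue, so the term $O(X_C)$ arises at most four times for each $C$. By (8), the donors cost $O(X+R(F))$ in total.

Finally, the clusters whose soft options lie in $F$ cost at most $\mathrm{price}(F)$, and the clusters that are not small cost at most $2X$. □

### 4.5. Any q with weights

**Algorithm 3** Weighted $q$-exclusive $k$-median

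1. Round the weights to powers of 3.
2. Solve the $q$-coverage problem with $p=1$ by Theorem 2.
3. Form clusters of at least $\lceil3q/4\rceil$ clients by Lemma 6.
4. Build the layered problem and obtain $F$ by Algorithm 2. If there is no small cluster, take $F=\emptyset$.
5. Construct a draft by Lemma 9.
6. Return the solution given by Lemma 7.

**Theorem 5.** *There is an absolute constant $\kappa$ with the following property. For every metric, all positive center weights, every $k\ge1$ and every common lower bound $q\le|D|$, the $q$-exclusive $k$-median problem can be approximated within a factor $\kappa$ in deterministic polynomial time. The solution opens at most $k$ centers and assigns at least $q$ clients to each.*

**Proof.** The case $q=0$ follows from Theorem 2, and the case $|D|<2q$ is solved by enumeration. Otherwise run Algorithm 3. The clusters have cost $X=O(OPT)$. Lemma 8 and Theorem 4 give $R(F)=O(OPT)$. Lemma 9 gives a draft of cost $O(OPT)$, and Lemma 7 turns it into a feasible solution of cost $O(OPT)$. Restoring the original weights loses a factor of at most 3. Every step takes polynomial time. □

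## 5. Conclusion

Arbitrary center weights cost only a constant factor in $k$-median, even when every center must receive $q$ clients of its own. Three questions remain open. The first is whether the budget violation in Theorem 3 can be removed. The second is whether Theorem 5 holds for squared distances, for which the shortcuts in Section 4 are no longer valid. The third is whether it extends to opening costs and to lower bounds that differ between centers, as is known without weights [16].
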